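# A sharp John theorem for Bregman distances and the size of constant inertia in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, $\frac1p+\frac1q=1$ and $0<\sigma\le 2/\max\{p,q\}$. We prove that every norm on $\mathbb R^d$ is within a factor $d^{\sigma/2}$ of a norm whose Bregman distance $\Delta_p$ has the following property: after a homeomorphic change of variables, $\sqrt{\Delta_p}$ is the Euclidean distance up to distortion $\cot(\pi\sigma/4)$. The case $p=2$, $\sigma=1$ is John's theorem. For each fixed $\sigma$, the constant is optimal as $d\to\infty$. The same bound holds, with an embedding into a Hilbert space, for complex interpolation spaces of parameter $\sigma$ with a Hilbert endpoint. When the norm may be changed by a factor $2$, we show that the worst-case distortion has exact order $\log d$. In the same setting, the largest constant inertia that keeps the inertial proximal point algorithm bounded for all step sizes has worst-case order $(\log d)^{-2}$. We apply the results to split feasibility problems, with norm convergence when the constraint set is boundedly compact.

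*Keywords:* Bregman distance, John's theorem, complex interpolation, inertial algorithm, split feasibility problem.

*2010 MSC:* 46B07, 46B70, 46B85, 47H05, 47J25.

## 1. Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $C\subset E_1$ and $Q\subset E_2$ be closed convex sets. The Split Feasibility Problem (SFP) of Censor and Elfving [7] asks for $x\in C$ with $Ax\in Q$. Byrne [6] treated it by the CQ algorithm, and Schöpfer et al. [20] carried this method to Banach spaces. There the squared distance is replaced by the Bregman distance
$$\Delta_p(x,y)=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|y\|^p, \tag{1.1}$$
where $J$ is the derivative of $\frac1p\|\cdot\|^p$.

Owolabi et al. [17] studied the more general problem
$$\text{find } x\in F(T)\cap C\ \text{ such that }\ 0\in B(Ax), \tag{1.2}$$
where $F(T)$ is the fixed point set of a mapping $T$ and $B$ is maximal monotone. Their algorithm uses the inertial step
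$$w_n=J^{-1}\big[Jx_n+\theta_n(Jx_n-Jx_{n-1})\big], \tag{1.3}$$
and controls it by an additional hybrid projection. In Hilbert spaces, Alvarez and Attouch [1] showed that the proximal point algorithm tolerates any constant inertia $\theta<1/3$ without such a safeguard. Their proof relies on the Hilbert distance. In general, $\Delta_p$ is not symmetric and its square root fails the triangle inequality. The estimates of Xu and Roach [22] do not repair this, because they place $\Delta_p$ between two different powers of $\|x-y\|$.

This leads to a question that underlies the transfer of Hilbert space algorithms to Banach spaces: *how far is the Bregman distance from a squared Hilbert distance?* For the norm itself, the answer is classical.

**Theorem 1.1** (John [10]). *Every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of a Euclidean norm.*

For Bregman distances, the following partial answer is known.

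**Theorem 1.2** (Kindermann [12]). *In $L^p$, $1<p<\infty$, there is a constant $K_p$ such that $\Delta_p(x,y)\le K_p\Delta_p(y,x)$ for all $x,y$.*

The reciprocal of the best such constant is the symmetry coefficient of Bauschke et al. [3], which Mukkamala et al. [14] used to bound extrapolation parameters.

In another direction, Daher [9] obtained uniform homeomorphisms between spheres of complex interpolation spaces. Hölder estimates for such maps appear in [2, 24]. Naor [15] used interpolation to prove that the square root of any $d$-dimensional norm distance embeds into a Hilbert space with quadratic *average* distortion $O(\sqrt{\log d})$. These results concern the norm distance, and they give either Hölder bounds or bounds on average.

In this paper we obtain two-sided bounds for the Bregman distance that hold for every pair of points with no loss of exponent. Let $D_p(d,\lambda)$ be the worst-case Hilbert distortion of $\sqrt{\Delta_p}$ in dimension $d$ when the norm may first be changed by a factor $\lambda$ (Definition 2.1). For $0<\sigma\le2/\max\{p,q\}$, Theorems 3.3 and 3.5 give
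$$D_p(d,d^{\sigma/2})\le\cot\frac{\pi\sigma}4\qquad\text{and}\qquad\lim_{d\to\infty}D_p(d,d^{\sigma/2})=\cot\frac{\pi\sigma}4 .$$
Theorem 3.2 is the infinite-dimensional form of the upper bound. Theorem 3.11 covers the range $2\le\lambda\le d^{1/\max\{p,q\}}$. It shows that $D_p(d,\lambda)$ has order $\log d/\log\lambda$, and that the constant inertia which can be guaranteed for the proximal point algorithm has order $(\log\lambda/\log d)^2$.

Several ingredients come from earlier work. The change of variables is a boundary version of Daher's map, and pairings of extremal analytic functions are a standard tool [11]. Interpolation with the John ellipsoid is used in [2, 15], and the duality between matrices and interpolation spaces is developed by Pisier [19]. Our use of Chebyshev polynomials follows Nisan and Szegedy [16] and is related to Bourgain's example [5]. The main new steps are to realize $\Delta_p$ and a squared Hilbert distance as two values of one nonnegative harmonic function, and to show that the resulting Harnack constant cannot be improved by another choice of norm.

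## 2. Preliminaries

Throughout, $1<p<\infty$, $\frac1p+\frac1q=1$ and $\sigma_p=2/\max\{p,q\}$. Hilbert norms are denoted by $|\cdot|$. For a smooth real Banach space $E$, we write $\Delta=\Delta_p$ as in (1.1). If $E$ is also strictly convex and reflexive, then $J:E\to E^*$ is bijective.

Direct computation gives
$$\Delta(z,w)=\Delta(z,x)+\Delta(x,w)+\langle Jx-Jw,z-x\rangle . \tag{2.1}$$
Also, if $Ju=tJv+(1-t)Jw$, then
$$t\Delta(z,v)+(1-t)\Delta(z,w)-\Delta(z,u)\quad\text{is independent of } z. \tag{2.2}$$
The Bregman projection $\Pi_Cw=\arg\min_{x\in C}\Delta(x,w)$ satisfies
$$\Delta(z,\Pi_Cw)\le\Delta(z,w)-\Delta(\Pi_Cw,w),\qquad z\in C. \tag{2.3}$$
In a uniformly convex space, bounded sequences with $\Delta(x_n,y_n)\to0$ satisfy $\|x_n-y_n\|\to0$.

Two normed spaces are called *$\lambda$-close* if their Banach–Mazur distance is at most $\lambda$.

**Definition 2.1.** The *Bregman distortion* $D_p(E)$ is the infimum of the numbers $\sqrt K$ for which some map $U$ from $E$ into a Hilbert space satisfies
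$$|Ux-Uy|^2\le\Delta(x,y)\le K|Ux-Uy|^2,\qquad x,y\in E. \tag{2.4}$$
We put $D_p(d,\lambda)=\sup_X\inf_E D_p(E)$. Here $X$ ranges over $d$-dimensional real normed spaces, and $E$ over the smooth, strictly convex spaces that are $\lambda$-close to $X$.

**Definition 2.2** (cf. [18]). Let $0<\sigma<1$. We call $E$ *$\sigma$-Hilbertian* if it is isometric to a closed real subspace of a complex interpolation space $[X_0,H]_\sigma$, where $H$ is a Hilbert space and $X_0\cap H$ is dense in both $X_0$ and $H$.

Let $\mathcal F(X_0,H)$ denote Calderón's space of analytic functions on the strip $0\le\operatorname{Re}z\le1$. Thus $\|x\|_\sigma=\inf\{\|F\|_{\mathcal F}:F(\sigma)=x\}$.

**Lemma 2.3** ([4, Chapter 4], [8]). *The space $[X_0,H]_\sigma$ is uniformly convex and uniformly smooth, and its dual is $[X_0^*,H^*]_\sigma$ isometrically. For $F\in\mathcal F(X_0,H)$ and $G\in\mathcal F(X_0^*,H^*)$, the function $\langle G(z),F(z)\rangle$ is continuous on the closed strip, analytic inside, and bounded by $\|F\|\|G\|$.*

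The pairing is first defined for finite sums of scalar functions times vectors of $X_0\cap H$, and then extended by density.

**Lemma 2.4** (Harnack). *If $h\ge0$ is harmonic on $\Sigma=\{0<\operatorname{Re}z<2\}$ and $0<\sigma<1$, then*
$$\tan\tfrac{\pi\sigma}4\;h(1)\le h(\sigma)\le\cot\tfrac{\pi\sigma}4\;h(1).$$

This is Harnack's inequality for the right half-plane, transported by the conformal map $z\mapsto\tan(\pi z/4)$.

For real matrices $P,W$ indexed by a finite set $\Omega$, put
$$[P,W]=\frac1{|\Omega|}\sum_{g,h}P(g,h)W(g,h),\qquad\|W\|_\infty=\max_{g,h}|W(g,h)|.$$
Both quantities, and the rank, are multiplicative under tensor products. Let $\gamma_2(W)$ be the least $R$ such that $W(g,h)=(a_g,b_h)$ for vectors in a real Hilbert space with $|a_g|,|b_h|\le\sqrt R$. This is a norm, and $\|W\|_\infty\le\gamma_2(W)$.

**Lemma 2.5** (cf. [13]). *There is an absolute constant $c_0\ge3$ with the following property. Suppose $\|W\|_\infty\le1$, $\gamma_2(W)\le R$, $R\ge1$ and $[P,W]>0$. Then some $W'$ satisfies*
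$$\|W'\|_\infty\le1,\qquad\operatorname{rank}W'\le\lceil c_0R^2\log(2|\Omega|)\rceil,\qquad[P,W']\ge[P,W]/1.02 .$$

*Proof.* Let $r$ be the stated rank bound, and let $\xi_1,\dots,\xi_r$ be independent standard Gaussian vectors. The matrix $\widetilde W(g,h)=\frac1r\sum_i(a_g,\xi_i)(b_h,\xi_i)$ has rank at most $r$ and mean $W$. Put $l=\log(2|\Omega|^2)$. Bernstein's inequality [21, Section 2.8] and a union bound give
$$\mathbb E\|\widetilde W-W\|_\infty\le cR\big(\sqrt{l/r}+l/r\big)\le0.01$$
when $c_0$ is large. Hence $[P,\widetilde W]-[P,W]\|\widetilde W\|_\infty/1.02$ has positive expectation. Choose a realization where it is positive, and normalize. □

**Lemma 2.6.** *If $\|W\|_\infty\le1$ and $\operatorname{rank}W\le d$, there is a $d$-dimensional space $Y$ with the following property. For every $E$ that is $\lambda$-close to $Y$ and every $p$, the norm of $P$ on $\ell_p(\Omega;E)$ is at least $[P,W]/\lambda$.*

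*Proof.* Let $Y$ be a $d$-dimensional space containing the span of the columns $Z(h)=W(\cdot,h)$ with the supremum norm. Then $\|Z(h)\|\le1$, while $\|(PZ)(g)\|\ge\sum_hP(g,h)W(g,h)$. Average over $g$ and apply Hölder's inequality. Passing from $Y$ to $E$ costs at most a factor $\lambda$. □

## 3. Main results

We first prove the upper bound and then its optimality. After that we turn to inertial algorithms.

### 3.1. A Hilbert model for the Bregman distance

**Lemma 3.1.** *Let $S$ be the unit sphere of $[X_0,H]_\sigma$, and let $x^*$ be the complex norming functional of $x\in S$. There are analytic functions $k_{xy}$ on $\Sigma$ and unit vectors $u_x$ in a real Hilbert space such that*
$$|k_{xy}|\le1,\qquad k_{xy}(\sigma)=y^*(x),\qquad\operatorname{Re}k_{xy}(1)=(u_x,u_y)\qquad(x,y\in S).$$
*If $H=\mathbb C^d$ with its usual norm, and $X_0$ is $\mathbb C^d$ with a conjugation-invariant norm, then we can take $u_x\in\mathbb R^d$ for $x\in S\cap\mathbb R^d$.*

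*Proof.* By Lemma 2.3, choose $F_x^n\in\mathcal F(X_0,H)$ and $G_x^n\in\mathcal F(X_0^*,H^*)$, of norm at most $1+\frac1n$, with values $x$ and $x^*$ at $\sigma$. Put $k^n_{xy}=\langle G^n_y,F^n_x\rangle$. Let $k_{xy}$ be the weak\* limit of these functions in $H^\infty(\{0<\operatorname{Re}z<1\})$ along a fixed free ultrafilter. Then $|k_{xy}|\le1$ and $k_{xy}(\sigma)=y^*(x)$. By the maximum principle, $k_{xx}\equiv1$.

Let $\omega$ be the harmonic measure of $\sigma$, restricted to the line $\operatorname{Re}z=1$. On this line, let $g^n_x(z)\in H$ be the Riesz representative of $G^n_x(z)$. Then
$$|F^n_x-g^n_x|^2\le2\big((1+\tfrac1n)^2-\operatorname{Re}k^n_{xx}\big).$$
The right side is the boundary value of a nonnegative harmonic function whose value at $\sigma$ tends to $0$. Thus $F_x^n-g_x^n\to0$ in $L^2(\omega;H)$, and so
$$k^n_{xy}-(F^n_x,F^n_y)_H\to0\quad\text{in }L^1(\omega).$$
Consequently, for each finite subset of $S$, the boundary matrix $(k_{xy}(1+it))$ is Hermitian and positive semidefinite for almost every $t$.

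For $1<\operatorname{Re}z<2$, define $k_{xy}(z)=\overline{k_{yx}(2-\bar z)}$. The two bounded analytic pieces have the same boundary values almost everywhere on $\operatorname{Re}z=1$. By Morera's theorem they form one analytic function on $\Sigma$. By continuity, $(k_{xy}(1))$ is positive semidefinite with unit diagonal. Its real part is therefore the Gram kernel of unit vectors $u_x$.

In the finite-dimensional case, $F^n_x$ and $G^n_x$ themselves have limits $F_x$ and $G_x$ along the ultrafilter, and $k_{xy}=\langle G_y,F_x\rangle$ for the bilinear pairing on $\mathbb C^d$. Almost everywhere on $\operatorname{Re}z=1$ we have $|F_x|,|G_x|\le1$ and $\langle G_x,F_x\rangle=1$, so $G_x=\overline{F_x}$ there. The same reflection extends $F_x$ and $G_x$ to $\Sigma$, and we may take $u_x=F_x(1)$.

If $x$ is real, so is $x^*$. We may then replace $F_x^n(z)$ by $\frac12\big(F^n_x(z)+\overline{F^n_x(\bar z)}\big)$, and similarly for $G^n_x$. With this choice $F_x(1)\in\mathbb R^d$. □

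**Theorem 3.2.** *Let $E$ be $\sigma$-Hilbertian with $\sigma\le\sigma_p$. There is a map $U$ from $E$ into a Hilbert space such that $|Ux|^2=\|x\|^p$ and*
$$\tan\frac{\pi\sigma}4\cdot\frac{|Ux-Uy|^2}2\ \le\ \Delta_p(x,y)\ \le\ \cot\frac{\pi\sigma}4\cdot\frac{|Ux-Uy|^2}2,\qquad x,y\in E. \tag{3.1}$$
*In particular, $D_p(E)\le\cot(\pi\sigma/4)$.*

*Proof.* For a unit vector $x$ and $a\ge0$, put $U(a^{1/p}x)=\sqrt a\,u_x$. Define
$$\alpha(z)=\frac12+\Big(\frac1p-\frac12\Big)\frac{1-z}{1-\sigma}.$$
The condition $\sigma\le\sigma_p$ means that $|1-\frac2p|\le1-\sigma$. Hence $0\le\operatorname{Re}\alpha\le1$ on $\Sigma$.

For unit vectors $x,y$ and $a,b>0$, consider the harmonic function
$$h(z)=\operatorname{Re}\big[\alpha(z)a+(1-\alpha(z))b-a^{\alpha(z)}b^{1-\alpha(z)}k_{xy}(z)\big].$$
It is nonnegative, by $|k_{xy}|\le1$ and the weighted arithmetic–geometric mean inequality. Since $\alpha(\sigma)=\frac1p$ and $\alpha(1)=\frac12$,
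$$h(\sigma)=\Delta_p(a^{1/p}x,b^{1/p}y),\qquad h(1)=\tfrac12\big|\sqrt a\,u_x-\sqrt b\,u_y\big|^2 .$$
Lemma 2.4 gives (3.1). The case of a zero vector follows by letting $a$ or $b$ tend to $0$. □

We can now prove the extension of John's theorem.

**Theorem 3.3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ and let $0<\sigma\le\sigma_p$. There is a smooth, strictly convex norm with*
$$\|x\|_\sigma\le\|x\|\le d^{\sigma/2}\|x\|_\sigma$$
*whose Bregman distance satisfies (3.1) for some homeomorphism $U$ of $\mathbb R^d$ onto Euclidean $\mathbb R^d$.*

*Proof.* By Theorem 1.1 we may assume $|x|\le\|x\|\le\sqrt d\,|x|$. If $\sigma=1$, then $p=2$ and the Euclidean norm works. Let $\sigma<1$, let $H=\mathbb C^d$, and define $X_0$ by
$$\|x+iy\|_{X_0}^2=\frac1\pi\int_0^{2\pi}\|x\cos t-y\sin t\|^2dt .$$
This is a conjugation-invariant complex norm extending $\|\cdot\|$, and $|\cdot|\le\|\cdot\|_{X_0}\le\sqrt d\,|\cdot|$.

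Let $\|\cdot\|_\sigma$ be the restriction to $\mathbb R^d$ of the norm of $[X_0,H]_\sigma$. Interpolating the identity operator gives the stated comparison of norms. Lemma 3.1 and Theorem 3.2 give a map $U:\mathbb R^d\to\mathbb R^d$ satisfying (3.1).

By (3.1) and strict convexity, $U$ is continuous and injective. It is proper because $|Ux|^2=\|x\|_\sigma^p$. Its range is therefore closed, and it is open by invariance of domain. Hence $U$ is a homeomorphism onto $\mathbb R^d$. □

### 3.2. Optimality of the constant

Inequality (2.4) implies
$$\Delta(x,y)\le K\Delta(y,x),\qquad x,y\in E. \tag{3.2}$$
We show that even this consequence cannot hold in general with a better constant. For $Z:\mathbb Z\to E$, put
$$(\mathcal LZ)(j)=K\big(Z(j+1)-Z(j)\big)-\big(Z(j-1)-Z(j)\big).$$

**Lemma 3.4.** *If $E$ is smooth and satisfies (3.2), then $e^{t\mathcal L}$ is a contraction on $\ell_p(\mathbb Z;E)$ for every $t\ge0$.*

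*Proof.* By telescoping,
$$\sum_j\langle JZ(j),(\mathcal LZ)(j)\rangle=\sum_j\big[\Delta(Z(j),Z(j+1))-K\Delta(Z(j+1),Z(j))\big]\le0 .$$
The left side is the derivative of $\frac1p\sum_j\|Z(j)\|^p$ along the flow $Z'=\mathcal LZ$. □

**Theorem 3.5.** *Let $0<\sigma<1$ and $1\le K<\cot^2(\pi\sigma/4)$. For all sufficiently large $d$, there is a $d$-dimensional space $Y$ such that (3.2) fails in every smooth space that is $d^{\sigma/2}$-close to $Y$. Consequently,*
$$\lim_{d\to\infty}D_p(d,d^{\sigma/2})=\cot\frac{\pi\sigma}4\qquad\text{for }0<\sigma\le\sigma_p .$$

*Proof.* **Step 1: an analytic kernel.** For $\varepsilon>0$, $j\in\mathbb Z$ and $z\in\Sigma$, let
$$\kappa_z(j)=\exp\Big(-\varepsilon\frac{j(j+1)}2\tan\frac{\pi z}4-\varepsilon\frac{j(j-1)}2\cot\frac{\pi z}4\Big).$$
Both trigonometric functions have positive real part on $\Sigma$, and $j(j\pm1)\ge0$. Thus $|\kappa_z(j)|\le1$. On $\operatorname{Re}z=1$, the number $w=\tan(\pi z/4)$ has modulus one, so
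$$\kappa_z(j)=\exp(-\varepsilon j^2\operatorname{Re}w-i\varepsilon j\operatorname{Im}w).$$
This is a Gaussian times a character, and hence is positive definite on $\mathbb Z$.

At $z=\sigma$ we have
$$(\mathcal L\kappa_\sigma)(0)=\varepsilon\big(\cot\tfrac{\pi\sigma}4-K\tan\tfrac{\pi\sigma}4\big)+O(\varepsilon^2).$$
Fix $\varepsilon$ so that this is positive. Then fix $t>0$ with $(e^{t\mathcal L}\kappa_\sigma)(0)>1$. Write $(e^{t\mathcal L}Z)(g)=\sum_j\beta(j)Z(g+j)$, where $\beta\in\ell_1(\mathbb Z)$.

On $I=\{1,\dots,m\}$, define $P(g,h)=\beta(h-g)$ and $k_z(g,h)=\kappa_z(h-g)$. As $m\to\infty$, $[P,k_\sigma]$ tends to $\sum_j\beta(j)\kappa_\sigma(j)>1$. Fix $m$ so that $\Lambda:=[P,k_\sigma]>1$.

If $E$ satisfies (3.2), then $P$ is a contraction on $\ell_p(I;E)$ by Lemma 3.4. Acting on one coordinate at a time, we see that every tensor power of $P$ is a contraction as well.

**Step 2: a kernel of small rank.** We claim that there are integers $N\ge1$, $r\ge2$ and a real matrix $W$ on $I^N$ with
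$$\|W\|_\infty\le1,\qquad\operatorname{rank}W\le r,\qquad[P^{\otimes N},W]>r^{\sigma/2}. \tag{3.3}$$
Suppose not. By Lemma 2.5, there is a constant $c$, independent of $N$, such that
$$[P^{\otimes N},W]\le c\sqrt N\,R^\sigma\quad\text{whenever }\|W\|_\infty\le1,\ \gamma_2(W)\le R,\ R\ge1. \tag{3.4}$$

For $s\in\mathbb R$, put
$$W_s=\frac1{2\pi}\int_{\mathbb R}e^{-s(z-\sigma)+(z-\sigma)^2}\,k_z^{\otimes N}\,dy,\qquad z=\tau+iy .$$
By Cauchy's theorem this is independent of $\tau\in(0,1]$. It is real because $k_{\bar z}=\overline{k_z}$. Letting $\tau\to0$, and then using positive definiteness at $\tau=1$, we obtain
$$\|W_s\|_\infty\le e^{s\sigma},\qquad\gamma_2(W_s)\le e^{-s(1-\sigma)} . \tag{3.5}$$
Here we used $e\sqrt\pi/(2\pi)<1$. Fourier inversion at $\tau=\sigma$ gives $\int W_s\,ds=k_\sigma^{\otimes N}$.

For $s\le0$, apply (3.4) to $e^{-s\sigma}W_s$ with $R=e^{-s}$. For $s\ge0$, apply it to $W_s$ with $R=1$. In both cases $[P^{\otimes N},W_s]\le c\sqrt N$.

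Let $\rho=\frac1m\sum_{g,h}|P(g,h)|$ and $c'=\min\{\sigma,1-\sigma\}$. By (3.5) we also have $|[P^{\otimes N},W_s]|\le\rho^Ne^{-c'|s|}$. Therefore
$$\Lambda^N=\int[P^{\otimes N},W_s]\,ds\le\int\min\{c\sqrt N,\rho^Ne^{-c'|s|}\}\,ds=O(N^{3/2}).$$
This contradicts $\Lambda>1$ and proves (3.3).

**Step 3: conclusion.** Given $d$, choose $l$ with $r^l\le d<r^{l+1}$. The matrix $W^{\otimes l}$ has rank at most $d$. Since the last inequality in (3.3) is strict, for large $d$ we have
$$[P^{\otimes Nl},W^{\otimes l}]>r^{(l+1)\sigma/2}>d^{\sigma/2}.$$
Let $Y$ be given by Lemma 2.6. If $E$ is $d^{\sigma/2}$-close to $Y$, then $P^{\otimes Nl}$ is not a contraction on $\ell_p(I^{Nl};E)$. By Step 1, (3.2) fails in $E$, and so $D_p(E)\ge\sqrt K$.

Together with Theorem 3.3, this gives the limit for $\sigma<1$. The case $\sigma=1$ is immediate. □

In particular, the constant in Theorem 3.2 is optimal too.

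### 3.3. The size of constant inertia

**Algorithm 3.6.** *Let $E$ be smooth, strictly convex and reflexive, and let $M:E\to2^{E^*}$ be maximal monotone with $M^{-1}(0)\ne\emptyset$. Given $\theta\in[0,1)$, $r_n>0$ and $x_0,x_1\in E$, compute*
$$\begin{cases}w_n=J^{-1}\big[Jx_n+\theta(Jx_n-Jx_{n-1})\big],\\ x_{n+1}=(J+r_nM)^{-1}Jw_n .\end{cases} \tag{3.6}$$

We call $\theta$ *admissible* for $E$ if $\{x_n\}$ is bounded for every choice of $M$, $\{r_n\}$, $x_0$ and $x_1$. Let $\Theta_p(E)$ be the supremum of the admissible values. Put $\Theta_p(d,\lambda)=\inf_X\sup_E\Theta_p(E)$, with $X$ and $E$ as in Definition 2.1.

The next lemma adapts the energy argument of [1].

**Lemma 3.7.** *Assume (2.4), $0<\gamma\le1$ and $0\le\theta\le\gamma/(12K)$. Let $\{x_n\}$ be any sequence, and define $w_n$ by the first line of (3.6). Suppose that, for some $z\in E$ and all $n\ge1$,*
$$\Delta(z,x_{n+1})\le\Delta(z,w_n)-S_n,\qquad S_n\ge\gamma|Ux_{n+1}-Uw_n|^2 .$$
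*Then $\{x_n\}$ is bounded and $\sum S_n<\infty$. If $z$ is a norm cluster point of $\{x_n\}$, then $\Delta(z,x_n)\to0$.*

*Proof.* Put $\varphi_n=\Delta(z,x_n)$, $b_n=|Ux_n-Ux_{n-1}|^2$ and $e_n=|Ux_n-Uw_n|^2$. By (2.2), the number
$$R_n=\Delta(z,w_n)+\theta\varphi_{n-1}-(1+\theta)\varphi_n$$
is independent of $z$. Evaluating it at $x_n$ and at $w_n$ gives
$$e_n\le R_n\le\theta\Delta(w_n,x_{n-1})\le2\theta K(e_n+b_n)\le\tfrac\gamma6(R_n+b_n).$$
Hence $e_n\le R_n\le\frac\gamma5b_n$. The hypothesis reads
$$\varphi_{n+1}-\theta\varphi_n\le\varphi_n-\theta\varphi_{n-1}+R_n-S_n, \tag{3.7}$$
and $S_n\ge\gamma(\frac12b_{n+1}-e_n)$. Thus $V_n=\varphi_n-\theta\varphi_{n-1}+\frac{2\gamma}5b_n$ satisfies
$$V_{n+1}\le V_n-\tfrac\gamma{10}b_{n+1}.$$
By (2.4), $\theta\varphi_{n-1}\le2\theta K(\varphi_n+b_n)\le\frac\gamma6(\varphi_n+b_n)$, so $V_n\ge\frac56\varphi_n$.

It follows that $\{\varphi_n\}$ and $\{x_n\}$ are bounded and that $\sum b_n<\infty$. Summing (3.7) gives $\sum S_n<\infty$. If $x_{n_j}\to z$, then $V_{n_j}\to0$. By monotonicity $V_n\to0$, and so $\varphi_n\to0$. □

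For Algorithm 3.6 and $z\in M^{-1}(0)$, monotonicity and (2.1) give the hypothesis with $S_n=\Delta(x_{n+1},w_n)$ and $\gamma=1$. Thus every $\theta\le1/(12K)$ is admissible, and
$$\Theta_p(E)\ge\frac1{12D_p(E)^2}. \tag{3.8}$$

We now derive a necessary condition for admissibility.

**Lemma 3.8.** *Let $E$ be finite-dimensional, smooth and strictly convex, and let $\theta>0$ be admissible. If $m,k\in E^*$, $m\neq0$ and $\langle k,J^{-1}m\rangle=0$, then $\|m-\theta k\|\le\|m+k\|$.*

*Proof.* Suppose not, and put $\eta=\theta/(1-\theta)$. The function $t\mapsto\|m-tk\|$ is nondecreasing for $t\ge0$, so $\|m-\eta k\|>\|m+k\|$.

Let $F$ be the plane spanned by $m$ and $k$. Define
$$Mx=\langle m,x\rangle k-\langle k,x\rangle m,\qquad V=MJ^{-1}.$$
The operator $M$ is linear and skew, hence maximal monotone, and $M0=0$. The field $V$ is continuous, takes values in $F$, and does not vanish on $F\setminus\{0\}$. It is tangent to the spheres because $\langle V(a),J^{-1}a\rangle=0$. Also, $V(tm)$ is a positive multiple of $k$ for $t>0$.

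In the variables $a_n=Jx_n$, the algorithm is
$$a_{n+1}=(I+r_nV)^{-1}\big(a_n+\theta(a_n-a_{n-1})\big).$$
The map $(I+rV)^{-1}$ preserves $F$ and does not increase norms. By uniqueness of solutions, it is jointly continuous in $r\ge0$ and its argument.

Call a pair $(a',a)\in F^2$ of consecutive iterates a *state*. Say that one state *leads to* another if the second is a limit of states reached from the first by finitely many steps with positive parameters. By continuity, this relation is transitive, and steps with $r=0$ may be used.

Repeating the step $r=0$ shows that $(a',a)$ leads to $(\ell,\ell)$, where $\ell=a+\eta(a-a')$. Hence, if $b=a+rV(a)$, then $(b,b)$ leads to $(b^+,b^+)$, where
$$b^+=a-\eta rV(a). \tag{3.9}$$

On a compact annulus of $F$ we have $b^+=b-(1+\eta)rV(b)+o(r)$ uniformly as $r\to0$. Such a move changes the norm by $o(r)$ and turns the polar angle, in a fixed direction, by an amount comparable to $r$. Using $O(1/r)$ moves and letting $r\to0$, we see that $(b,b)$ leads to $(b',b')$ whenever $\|b'\|=\|b\|>0$.

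Moreover, (3.9) with $a=tm$ and a suitable $r$ takes $t(m+k)$ to $t(m-\eta k)$. This multiplies the norm by a fixed factor greater than one.

Therefore, from any state with $\ell\ne0$, finitely many steps with positive parameters reach a state with $\ell\ne0$ and with $\|a\|$ as large as we wish. Concatenating such blocks gives an unbounded orbit, which is a contradiction. □

**Remark 3.9.** For $p=2$, the unbounded orbit needs only finitely many different step sizes. Indeed, the recursion is then positively homogeneous. The compact set of states with $\|\ell\|=1$ and $\|a-a'\|\le1$ is covered by finitely many open sets, on each of which a single block of steps produces $\|\ell\|>2$ and $\|a-a'\|<\|\ell\|$.

**Lemma 3.10.** *Under the hypotheses of Lemma 3.8, let $0<\delta\le\theta/100$. If finitely many vectors $y_i\in E^*$ have mean $m$, then*
$$\sum_i\|m-\delta(y_i-m)\|^2\le\sum_i\|y_i\|^2 .$$

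*Proof.* The case $m=0$ is clear, so assume $\|m\|=1$. Put
$$\Phi(h)=\tfrac12\|m+h\|^2-\tfrac12-\langle h,J^{-1}m\rangle .$$
It suffices to prove $\Phi(-\delta h)\le\Phi(h)$, since the linear terms cancel when we sum over $h=y_i-m$.

Write $h=sm+k$ with $\langle k,J^{-1}m\rangle=0$. Then
$$\Phi(h)=\tfrac12s^2+\tfrac12\big(\|(1+s)m+k\|^2-(1+s)^2\big)\ge\tfrac12s^2 .$$

Suppose $|s|\le\frac12$. This formula gives
$$\Phi(h)\ge\tfrac12s^2+\tfrac14\Phi(\tfrac23k),\qquad\Phi(-\delta h)\le\tfrac12s^2+\tfrac94\Phi(-2\delta k).$$
By Lemma 3.8 and convexity, $\Phi(-2\delta k)\le\Phi(2\delta k/\theta)\le\frac3{100}\Phi(\frac23k)$. This settles the case.

Suppose $|s|>\frac12$. Then $\Phi(h)\ge\max\{\frac18,\frac12\|h\|^2-2\|h\|\}$, while $\Phi(-\delta h)\le2\delta\|h\|+\frac12\delta^2\|h\|^2$. The last quantity is at most $\frac18$ if $\|h\|\le5$. If $\|h\|\ge5$, it is at most $\frac1{10}\|h\|^2\le\frac12\|h\|^2-2\|h\|$. □

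**Theorem 3.11.** *There are absolute constants $c_1,c_2>0$ with the following property. If $2\le\lambda\le d^{\sigma_p/2}$ and $L=\log d/\log\lambda$, then*
$$c_1L\le D_p(d,\lambda)\le\frac2\pi L,\qquad\frac1{5L^2}\le\Theta_p(d,\lambda)\le\frac{c_2}{L^2}.$$

*Proof.* Theorem 3.3 with $\sigma=2/L$, together with $\cot t\le1/t$, gives the upper bound for $D_p$. The lower bound for $\Theta_p$ then follows from (3.8), since $\pi^2/48>1/5$.

For the other two bounds it suffices, by (3.8), to find a $d$-dimensional $X$ such that $\Theta_p(E)\le c_2/L^2$ for every smooth, strictly convex $E$ that is $\lambda$-close to $X$.

Let $k\ge1$ be an integer, and put $N=k^2$, $I=\{1,\dots,2N+2\}$ and $\Omega=I^N$. Let $\mathcal A$ be the averaging matrix on $I$. Define
$$P_0=\big(1+\tfrac1N\big)\mathcal A-\tfrac1N\mathrm{Id},\qquad P=P_0^{\otimes N}.$$
Each row of $P_0$ has diagonal entry $-\frac1{2N}$, and its other entries sum to $1+\frac1{2N}$.

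Let $u(g,h)$ be the proportion of coordinates in which $g,h\in\Omega$ agree. Put $W=T_k(1-2u)$ entrywise, where $T_k$ is the Chebyshev polynomial. Then $\|W\|_\infty\le1$. The matrix $u$ and its entrywise powers are Gram matrices of unit vectors. The coefficients of the polynomial $T_k(1-2t)$ alternate in sign, so $\gamma_2(W)\le T_k(3)\le6^k$.

We have $T_k(1)=1$ and $T_k(1-\frac2N)=\cos(2k\arcsin\frac1k)<0$, because the angle lies in $[2,\pi]$. Hence
$$\begin{aligned}[P,W]&=\sum_{s=0}^N\binom Ns\Big(\frac{-1}{2N}\Big)^s\Big(1+\frac1{2N}\Big)^{N-s}T_k\Big(1-\frac{2s}N\Big)\\&\ge\Big(1+\frac1{2N}\Big)^N\Big(1-\sum_{s\ge2}\frac{2^{-s}}{s!}\Big)\ge\frac32\Big(\frac52-\sqrt e\Big)>\frac54 .\end{aligned}$$
Lemma 2.5 now gives $W'$ with $\|W'\|_\infty\le1$, $[P,W']\ge\frac65$ and $\operatorname{rank}W'\le e^{c_3k}$, where $c_3$ is absolute.

Let $l$ be the least integer with $(6/5)^l>\lambda$. Then $l\le7\log\lambda$. Take $k=\lfloor\log d/(c_3l)\rfloor$. If $k=0$, then $L<7c_3$, and the required bound follows from $\Theta_p(E)\le1$.

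Otherwise $k\ge L/(14c_3)$, and $W'^{\otimes l}$ has rank at most $d$. Apply Lemma 2.6 to $P^{\otimes l}$ and $W'^{\otimes l}$ to obtain $Y$, and put $X=Y^*$. If $E$ is $\lambda$-close to $X$, then $E^*$ is $\lambda$-close to $Y$. Hence $P^{\otimes l}$ is not a contraction on $\ell_2(\Omega^l;E^*)$, and so $P_0$ is not a contraction on $\ell_2(I;E^*)$.

By Lemma 3.10 with $\delta=1/N$, every admissible $\theta$ satisfies
$$\theta<100/k^2\le100(14c_3)^2/L^2 .$$
This completes the proof. □

### 3.4. Consequences

**Corollary 3.12.** *Give $\mathbb R^d$ the norm of Theorem 3.3, and put $K=\cot^2(\pi\sigma/4)$.*

1. *For all $x_0,\dots,x_m$, we have $\sqrt{\Delta(x_0,x_m)}\le\sqrt K\sum_{i=1}^m\sqrt{\Delta(x_{i-1},x_i)}$.*
2. *Let $T$ map a subset of $\mathbb R^d$ into $\mathbb R^d$ with $\Delta(Tx,Ty)\le\Delta(x,y)$. Then $T$ has an extension to $\mathbb R^d$ with $\Delta(Tx,Ty)\le K^2\Delta(x,y)$.*

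*Proof.* The first assertion follows from (3.1) and the triangle inequality. For the second, $UTU^{-1}$ is $\sqrt K$-Lipschitz. Extend it with the same constant by Kirszbraun's theorem, and conjugate back. □

We return to Problem (1.2). Let $E_1$ and $E_2$ be uniformly convex and uniformly smooth, with duality mappings $J$ and $J_2$. Let $B:E_2\to2^{E_2^*}$ be maximal monotone, with metric resolvent $Q_r$ characterized by $J_2(y-Q_ry)\in rB(Q_ry)$.

Let $T:C\to C$ be Bregman weak relatively nonexpansive. This means that $\Delta(z,Tx)\le\Delta(z,x)$ for $z\in F(T)$ and $x\in C$, and that $v_n\to v$ and $v_n-Tv_n\to0$ imply $v\in F(T)$. Assume that the solution set $\Gamma$ of (1.2) is nonempty.

**Algorithm 3.13.** *Choose $\alpha\in(0,1)$, $\theta\ge0$, $x_0,x_1\in E_1$ and $r_n$ with $\inf r_n>0$. Compute*
$$\begin{cases}w_n=J^{-1}\big[Jx_n+\theta(Jx_n-Jx_{n-1})\big],\qquad\rho_n=(I-Q_{r_n})Aw_n,\\ H_n=\{u\in E_1:\langle J_2\rho_n,Au-Q_{r_n}Aw_n\rangle\le0\},\\ y_n=\Pi_{H_n}w_n,\qquad v_n=\Pi_Cy_n,\\ x_{n+1}=J^{-1}\big[\alpha Jv_n+(1-\alpha)JTv_n\big].\end{cases}$$

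Here $Jy_n=Jw_n-\mu_nA^*J_2\rho_n$ for a scalar $\mu_n\ge0$ determined by the half-space. The step size is therefore self-adaptive, and the hybrid projection of [17] is not used.

**Corollary 3.14.** *Suppose that $E_1$ satisfies (2.4) and that $\theta\le\alpha/(36K)$. Then $\{x_n\}$ is bounded, $\rho_n\to0$ and $v_n-Tv_n\to0$. If closed bounded subsets of $C$ are compact, then $\{x_n\}$ converges in norm to a point of $\Gamma$.*

*Proof.* Let $z\in\Gamma$. Monotonicity of $B$ gives $z\in H_n$. By (2.2) and (2.3), we have $\Delta(z,x_{n+1})\le\Delta(z,w_n)-S_n$, where
$$S_n=\Delta(y_n,w_n)+\Delta(v_n,y_n)+\alpha\Delta(x_{n+1},v_n)+(1-\alpha)\Delta(x_{n+1},Tv_n).$$
By (2.4), $S_n\ge\frac\alpha3|Ux_{n+1}-Uw_n|^2$. Lemma 3.7 shows that $\{x_n\}$ is bounded and that $S_n\to0$.

Then $\{w_n\}$ is bounded. So are $\{y_n\}$, $\{v_n\}$ and $\{Tv_n\}$, since $\Delta(z,\cdot)$ is at most $\Delta(z,w_n)$ at these points. By uniform convexity, the differences $w_n-y_n$, $y_n-v_n$, $v_n-x_{n+1}$ and $v_n-Tv_n$ tend to $0$. Since $y_n\in H_n$, we also have $\|\rho_n\|\le\|A\|\|w_n-y_n\|\to0$.

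Under the compactness assumption, a subsequence $v_{n_j}$ converges to some $\bar x\in C$, and $\bar x\in F(T)$. Along it, $Q_{r_n}Aw_n\to A\bar x$ and $J_2\rho_n/r_n\to0$. The graph of $B$ is closed, so $\bar x\in\Gamma$. Since $x_{n_j+1}\to\bar x$, the last assertion of Lemma 3.7 with $z=\bar x$ gives $x_n\to\bar x$. □

## 4. Examples

**Example 4.1.** Let $1<r<\infty$ and $r\ne2$. The spaces $L^r$, their closed subspaces (including Sobolev spaces), and the Schatten classes $S_r$ are $\sigma$-Hilbertian with $\sigma=2/\max\{r,r/(r-1)\}$. Theorem 3.2 therefore applies to their usual norms, both for $p=2$ and for $p=r$.

By Pisier's theorem [18], every superreflexive Banach function lattice has an equivalent $\sigma$-Hilbertian norm for some $\sigma>0$. That norm has finite distortion $D_2$, and by (3.8) it admits a positive constant inertia.

**Example 4.2.** Table 1 evaluates Theorem 3.3 and (3.8) for $p=2$ and an arbitrary norm on $\mathbb R^d$, changed by a factor of at most $2$. The entries are values of the proved bounds.

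| $d$ | John's bound $\sqrt d$ for the norm | Bregman distortion at most | Admissible inertia |
|---|---|---|---|
| $10^3$ | $31.7$ | $6.30$ | $2.1\times10^{-3}$ |
| $10^6$ | $1000$ | $12.67$ | $5.1\times10^{-4}$ |
| $10^9$ | $31623$ | $19.02$ | $2.3\times10^{-4}$ |

*Table 1: Bounds for Example 4.2.*

**Remark 4.3.** Uniform convexity and uniform smoothness alone do not imply finite distortion. In such a space, (2.4) would embed the unit sphere uniformly into a Hilbert space, and [23] gives a superreflexive space for which this is impossible.

## 5. Conclusion

We determined the asymptotically exact trade-off between changing a $d$-dimensional norm and making its Bregman distance Euclidean. For $0<\sigma\le\sigma_p$, a change by the factor $d^{\sigma/2}$ gives distortion $\cot(\pi\sigma/4)$, and no smaller constant works in all dimensions. After a change by a factor $2$, the worst-case distortion has order $\log d$ and the guaranteed inertia has order $(\log d)^{-2}$.

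The upper bound on inertia concerns Algorithm 3.6 with variable step sizes, and is not asserted for Algorithm 3.13 or for safeguarded methods. The new norm is defined by interpolation, and we have not estimated the cost of computing its duality mapping.
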